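# Nearly Minimax Optimal Reinforcement Learning with Deep Representation and Shallow Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to explore with a neural network is to train it by supervised learning and then compute an optimistic bonus from its last layer. We ask whether this decoupling costs anything statistically. We study the question in low-rank Markov decision processes with an unknown representation, which contain neural contextual bandits with i.i.d. contexts as the one-step case. With rank $d$, $K$ actions, horizon $H$, $T$ episodes and a network class $\mathcal M$, our algorithm has regret $O(\sqrt{dKHT\log|\mathcal M|\log T})$. It uses only ordinary training, forward passes and samples from the fitted model, and its remaining computation takes polynomial time. We also prove an $\Omega(\sqrt{dKHT\log|\mathcal M|})$ lower bound for all algorithms. This determines the minimax regret in all five parameters up to a factor $\sqrt{\log T}$. To our knowledge, the best earlier regret for algorithms based on supervised training was of order $T^{2/3}$.

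## 1 Introduction

An agent that predicts with a deep network must also decide where its predictions need testing. Confidence sets over all the weights are too expensive for this purpose. A popular alternative trains the network on the collected data, freezes it, and explores using the last hidden layer alone. This works well in contextual bandits (Riquelme et al., 2018) and in reinforcement learning (Azizzadenesheli et al., 2018).

Xu et al. (2020) named this principle *deep representation and shallow exploration* and analyzed one instance of it, Neural-LinUCB. Their analysis concerns very wide networks whose hidden weights stay near initialization. It leaves open the question behind the principle: **when the representation must really be learned, can supervised training followed by a last-layer bonus match the best possible algorithm?**

For $K$-armed bandits with i.i.d. contexts, supervised training is known to suffice (Xu and Zeevi, 2020; Simchi-Levi and Xu, 2022). The width of the last layer plays no role there, since the agent cannot influence which contexts it sees. The width matters once actions affect future states. The standard model for this situation is the *low-rank Markov decision process* (MDP), in which the law of the next state is linear in an unknown $d$-dimensional representation (Agarwal et al., 2020).

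In this model the two kinds of exploration have had very different guarantees. Optimism over a confidence set of whole networks gives $\sqrt T$ regret (Xie et al., 2023), but is not known to reduce to supervised training. Algorithms that use maximum likelihood and a last-layer bonus (Uehara et al., 2022; Cheng et al., 2023) need many more samples. They also collect data with uniformly random actions, so their guarantees convert only to $T^{2/3}$ regret. This paper closes both gaps.

| Method | Episodes for accuracy $\epsilon$ | Regret in $T$ | Access to the network class |
|---|---|---|---|
| Uehara et al. (2022) | $d^4K^2\,\mathrm{poly}(H)/\epsilon^2$ | $T^{2/3}$ | training |
| Cheng et al. (2023) | $d^2K(d^2+K)H^3/\epsilon^2$ | $T^{2/3}$ | training |
| Xie et al. (2023) | $dKH^2/\epsilon^2$ | $\sqrt T$ | global optimism |
| **This paper** | $dKH/\epsilon^2$ | $\sqrt T$ | training |
| Lower bound | $dKH/\epsilon^2$ | $\sqrt T$ | any |

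*Table 1. Values are normalized to $[0,1]$. Logarithmic factors, including the logarithm of the class size, are omitted.*

**Contributions.**

- We propose Neural-CountUCB, which alternates supervised training with optimistic planning. Its regret is $\tilde O(\sqrt{dKHT\log|\mathcal M|})$. The bound covers every architecture, allows approximation and optimization error, and needs no planning oracle.
- Run without rewards, the algorithm learns the trajectory distributions of all policies to accuracy $\epsilon$ from $\tilde O(dKH\log|\mathcal M|/\epsilon^2)$ episodes.
- We prove matching lower bounds. They show that the cost $dKH$ of exploration multiplies the cost $\log|\mathcal M|$ of learning the representation.

### 1.1 Additional related work

Reductions to *online* prediction (Foster and Rakhlin, 2020; Foster et al., 2021) require accuracy on data that have not yet been collected, which is more than a small training loss provides. Reductions to offline training are known for contextual bandits (see also Qin and Zhang, 2026) and for tabular contextual MDPs (Levy and Mansour, 2023; Qian et al., 2024). Modi et al. (2024) and Mhammedi et al. (2023) learn low-rank MDPs without modeling the next state. They use min-max training and obtain larger polynomial sample bounds. Cheng et al. (2023) proved a lower bound of order $dKH/\epsilon^2$, without the factor $\log|\mathcal M|$.

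Several ingredients of our work are borrowed:

- Counting the actions that past policies *would have* taken is due to Xu and Zeevi (2020).
- Amortila et al. (2024) use a ratio of transition probability to occupancy as an exploration objective. The quantity in Lemma A.1 is their pushforward coverability, and its bound by the rank is known.
- Lemma A.6 follows the potential argument of Xie et al. (2023). Lemma A.2 follows the usual analysis of maximum likelihood (Zhang, 2006).
- The planner adapts the random meshes of Rust (1997) and Broadie and Glasserman (2004).
- The lower bound uses trees and waiting states as in Domingues et al. (2021).

The main new step in the upper bound is a bonus that can be compared, after every retraining, with one fixed ideal bonus.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$. The letters $C,c$ denote positive absolute constants. For distributions $p,p'$, let $\mathrm{Hel}^2(p,p')=\frac12\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2\in[0,1]$. For $f$ with values in $[0,1]$,
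$$\Big|\sum_s(p(s)-p'(s))f(s)\Big|\le \mathrm{TV}(p,p')\le\sqrt2\,\mathrm{Hel}(p,p').\tag{1.1}$$

## 2 Preliminaries

### 2.1 Contextual bandits and low-rank MDPs

The state space $\mathcal S$ is finite but arbitrarily large. Neither the regret nor the number of operations will depend on its size. Let $\mathcal X=\mathcal S\times[K]$.

Episode $t$ starts at a fresh state $s_1^t$ drawn from an unknown distribution $P_0^*$. At step $h\in[H]$ the agent chooses $a_h^t\in[K]$, and we set $x_h^t=(s_h^t,a_h^t)$. Let $\mathcal F_h^t$ be the history up to this choice, including the agent's own randomness. Let $\mathcal F_0^t$ be the history just before $s_1^t$ is drawn. Given $\mathcal F_h^t$, the observed reward $\hat r_h^t\in[0,1]$ has mean $r_h^*(x_h^t)$, and $s_{h+1}^t$ has law $P_h^*(\cdot\mid x_h^t)$. The state $s_{H+1}^t$ is a fixed terminal state. The true model is $M^*=(P_h^*,r_h^*)_{h\in[H]}$.

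The MDP has *rank at most $d$* if
$$P_h^*(s\mid x)=\langle\phi_h^*(x),\mu_h^*(s)\rangle$$
for unknown maps $\phi_h^*,\mu_h^*$ into $\mathbb R^d$. When $H=1$ it is a contextual bandit with an arbitrary reward function.

Let $v(\pi)$ be the expected total reward of a policy $\pi$, and let $v^*=\max_\pi v(\pi)$. The optimal action values are $U_{H+1}^*=0$ and
$$U_h^*(x)=r_h^*(x)+\sum_sP_h^*(s\mid x)\max_aU_{h+1}^*(s,a).$$
If $\pi^t$ is the policy of episode $t$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(v^*-v(\pi^t)\big).$$

### 2.2 Deep neural networks

A *model* $M=(P_h,r_h)_{h\in[H]}$ consists of transition kernels $P_h(s\mid x)=\langle\phi_h(x),\mu_h(s)\rangle$ and reward predictors $r_h:\mathcal X\to[0,1]$. The vector $\phi_h(x)$ is the last hidden layer of a network. The agent works with a finite class $\mathcal M$ of at least two models. For any architecture with $p$ weights of $b$ bits each, $\log|\mathcal M|\le pb$.

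As in Agarwal et al. (2020), the agent can train a model, evaluate $P_h(s\mid x)$ and $r_h(x)$ by a forward pass, and sample from $P_h(\cdot\mid x)$.

For uniform notation, let $x_0^t=x_0$ be a dummy symbol, and put $P_0(\cdot\mid x_0)=P_0^*(\cdot\mid x_0)=P_0^*$ in every model. This distribution cancels in the algorithm, so the agent does not need to know it.

## 3 Deep Representation and Shallow Exploration

The algorithm runs in $Q=\lceil T/B\rceil$ epochs of $B$ episodes. Its policies are deterministic and may look at the previous state-action pair: $a_h=\pi_h(x_{h-1},s_h)$. We describe epoch $q$, which begins after $n=(q-1)B$ episodes. The index $q$ is dropped where possible.

**Training.** The agent obtains $M_q=(P_h,r_h)_h\in\mathcal M$ by approximately minimizing
$$\mathcal L_q(M)=\sum_{i=1}^n\sum_{h=1}^H\Big[-\log P_h(s_{h+1}^i\mid x_h^i)+\big(r_h(x_h^i)-\hat r_h^i\big)^2\Big].\tag{3.1}$$

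**Bonus.** Most states are never seen twice, so visit counts are useless. We instead count how often $(s,a)$ would be expected to occur if one transition of each past episode were redrawn from the fitted model:
$$N_h(s,a)=\sum_{i=1}^nP_{h-1}(s\mid x_{h-1}^i)\,\mathbf 1\{\pi_h^i(x_{h-1}^i,s)=a\}.\tag{3.2}$$
Let $\psi(p,N)=\min\{1,Bp/N\}$ for $N>0$, and let $\psi(p,0)=1$. The bonus for moving from $x$ to $s$ and then playing $a$ is
$$b_h(x,s,a)=\psi\big(P_{h-1}(s\mid x),N_h(s,a)\big).\tag{3.3}$$
For $h\ge2$ it is a clipped ratio of two linear functions of last-layer features:
$$b_h(x,s,a)=\min\bigg\{1,\ \frac{B\,\langle\phi_{h-1}(x),\mu_{h-1}(s)\rangle}{\big\langle\sum_{i\le n:\ \pi_h^i(x_{h-1}^i,s)=a}\phi_{h-1}(x_{h-1}^i),\ \mu_{h-1}(s)\big\rangle}\bigg\}.$$
For $h=1$ and any possible initial state, it equals $\psi(1,\#\{i\le n:\pi_1^i(x_0,s)=a\})$.

**Planning.** Set $G_H=0$ and $V_{H+1}=0$. For $h=H,\dots,1$, define
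$$I_h(x,s,a)=\min\{1,\ r_h(s,a)+G_h(s,a)+3b_h(x,s,a)\},\qquad V_h(x,s)=\max_aI_h(x,s,a).\tag{3.4}$$
The policy $\pi_q$ plays the smallest maximizer of $I_h(x,s,\cdot)$.

For $h<H$, the function $G_h(x)$ estimates $\sum_sP_h(s\mid x)V_{h+1}(x,s)$. We draw $m=Q^3$ fresh independent *anchor states* $y_1,\dots,y_m$ from
$$\rho_h=\frac1n\sum_{i\le n}P_h(\cdot\mid x_h^i)$$
and set
$$G_h(x)=\bigg(1-\frac1m\sum_{j=1}^m\frac{P_h(y_j\mid x)}{\rho_h(y_j)}\big(1-V_{h+1}(x,y_j)\big)\bigg)_+.\tag{3.5}$$
Anchors are simulated from the fitted model and cost no regret. In the first epoch all bonuses equal one. We then take any model and set $G_h=1$ for $h<H$.

> **Algorithm 1** (Neural-CountUCB)
>
> **Input:** number of episodes $T$, epoch length $B$.
>
> For $q=1,\dots,Q$:
> 1. Train $M_q$ on the loss (3.1).
> 2. Draw the anchors and define $\pi_q$ by (3.2)–(3.5).
> 3. Play $\pi_q$ for $B$ episodes, stopping after episode $T$.

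**Implementation.** All functions are evaluated on demand. With each anchor $y$ used in $G_h$, we store $\rho_h(y)$, $N_{h+1}(y,\cdot)$ and $r_{h+1}(y,\cdot)+G_{h+1}(y,\cdot)$. These tables are filled in decreasing order of $h$. One value of $G_h$ then costs $O(mK)$ operations and forward passes.

To process a state $s$ at step $h$, go through the epochs in order. In each epoch, compute $N_h(s,\cdot)$ from the actions $\pi_h^i(x_{h-1}^i,s)$ already found for earlier episodes. Then compute $G_h(s,\cdot)$ from that epoch's tables, and from these the actions for that epoch's episodes. This costs $O(Q(T+mK^2)+TK)$ per state. Only visited states and anchors are processed, and there are at most $H(T+Qm)$ of them.

**Comparison with Neural-LinUCB and REP-UCB.** These algorithms (Xu et al., 2020; Uehara et al., 2022) use an elliptical bonus $\|\phi(x)\|_{A^{-1}}$. Such a bonus depends on the factorization, and it can change greatly on retraining even when the predictions hardly change. The bonus (3.3) depends on the features only through the predicted transitions. We can therefore bound it by the bonus of the true model plus training errors.

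**Comparison with UCCB.** For $H=1$, Algorithm 1 is a batched variant of the counterfactual rule of Xu and Zeevi (2020). In that case the distribution of contexts is fixed. For $H>1$ the distribution of states is unknown and depends on the policy, and (3.2) re-estimates it after every retraining.

## 4 Main Theory

We make one assumption on the environment and one on training.

**Assumption 4.1.** The true MDP has rank at most $d$, and $U_h^*(x)\le1$ for all $h$ and $x$.

The second condition fixes the scale of the rewards. No bound on feature norms and no reachability condition is needed.

**Assumption 4.2.** For a known $\mathcal E\ge0$, every epoch satisfies $\mathbb E[\mathcal L_q(M_q)-\mathcal L_q(M^*)]\le\mathcal E$.

If $M^*\in\mathcal M$ and the loss is minimized exactly, then $\mathcal E=0$. The assumption does not require $M^*\in\mathcal M$, and it does not restrict the optimizer. Throughout, let
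$$\iota=\log|\mathcal M|+\mathcal E,\qquad \Lambda=dKH\log(1+T),\qquad B=\big\lceil\sqrt{T\iota/\Lambda}\,\big\rceil.$$

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, Algorithm 1 satisfies, for every $T\ge1$,
$$R_T\le C\sqrt{dKHT\,(\log|\mathcal M|+\mathcal E)\log(1+T)}.$$
It trains $Q$ times. Outside training, it uses $\mathrm{poly}(T,K,H)$ forward passes, model samples and arithmetic operations.

**Remark 4.4.** If $\mathcal E=0$, the policy of a uniformly random episode has expected suboptimality at most $\epsilon$ after $\tilde O(dKH\log|\mathcal M|/\epsilon^2)$ episodes. For a misspecified class, suppose that the loss is minimized exactly and that some model satisfies
$$\mathrm{KL}\big(P_h^*(\cdot\mid x)\,\|\,P_h(\cdot\mid x)\big)+\big(r_h(x)-r_h^*(x)\big)^2\le\epsilon_0^2\quad\text{for all }h,x.$$
Then $\mathcal E=TH\epsilon_0^2$ is valid, and the regret increases by $\tilde O(\epsilon_0HT\sqrt{dK})$.

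**Remark 4.5.** The rank enters only through Lemma A.1. The theorem therefore holds for any MDP, with $d$ replaced by $\max_h\sum_s\max_xP_h^*(s\mid x)$. The fitted networks may have last layers of any width.

The next result concerns exploration before any reward is specified. Let $\mathbb P^{M,\pi}$ be the law of the state-action trajectory of $\pi$ in model $M$, started from $P_0^*$.

**Theorem 4.6.** Run Algorithm 1 with all observed and predicted rewards set to zero, and suppose Assumptions 4.1 and 4.2 hold for this run. Let $\widehat M=M_q$ for a uniformly random $q\in[Q]$. Then
$$\mathbb E\sup_\pi\mathrm{TV}\big(\mathbb P^{\widehat M,\pi},\mathbb P^{M^*,\pi}\big)\le C\sqrt{\frac{dKH(\log|\mathcal M|+\mathcal E)\log(1+T)}{T}}.$$
The supremum is over all history-dependent policies.

Unlimited computation can improve these bounds only by the logarithmic factor.

**Theorem 4.7.** Let $K\ge2$, $d\ge10$, $H\ge2\log_2d+2$, $M_0\ge(4dKH)^4$ and $0<\epsilon\le1/4$. There is a class $\mathcal M$ of at most $M_0$ models, all satisfying Assumption 4.1 and differing only in their representations $\phi_h$, with the following property. If $M^*$ is uniform on $\mathcal M$, then every algorithm satisfies
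$$\mathbb E[v^*-v(\pi^t)]\ge\epsilon/4\qquad\text{for all }t\le c\,dKH\log(M_0)/\epsilon^2.$$
Consequently, for every $T$ there is such a class on which every algorithm has
$$\max_{M^*\in\mathcal M}R_T\ge\tfrac14\min\Big\{T/4,\ \sqrt{c\,dKHT\log M_0}\Big\}.$$

**Remark 4.8.** The policy $\pi^t$ can be any function of the first $t-1$ episodes. Theorem 4.7 therefore also bounds the number of episodes needed to find a good policy, and hence to learn a model as in Theorem 4.6. The lower bound is a worst case over classes of a given size. Particular classes can be easier.

## 5 Conclusions

In low-rank MDPs, supervised training and a last-layer bonus attain the minimax regret up to a factor $\sqrt{\log T}$. Decoupling representation learning from exploration therefore has almost no statistical cost in the worst case.

The result has limits. It treats training as a subroutine, it assumes i.i.d. initial states, and it requires a network that models the next state. Its running time is a polynomial of high degree, and we report no experiments. We leave open whether the same regret can be attained efficiently when only a class for $\phi^*$ is given.

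## Appendix A. Proof of the Main Theory

### A.1 Upper bounds

We may assume that the last epoch is completed, since this only increases the regret. Fix an epoch and its fitted model $(P_h,r_h)_h$. Define $g_0=0$ and
$$g_h(x)=\max\big\{\mathrm{Hel}(P_h(\cdot\mid x),P_h^*(\cdot\mid x)),\ |r_h(x)-r_h^*(x)|\big\}\in[0,1].$$
By (1.1), every $f:\mathcal S\to[0,1]$ satisfies
$$\Big|r_h(x)-r_h^*(x)+\sum_s\big(P_h(s\mid x)-P_h^*(s\mid x)\big)f(s)\Big|\le3g_h(x).\tag{A.1}$$
Let $N_h^*$ and $b_h^*$ be given by (3.2) and (3.3) with $P^*$ in place of $P$, keeping the same data and past policies. Let $\omega_h(s)=\max_xP_{h-1}^*(s\mid x)$.

The first lemma is our only use of the rank.

**Lemma A.1.** For every $h\in[H]$, $\sum_s\omega_h(s)\le d$.

The second lemma records what training provides.

**Lemma A.2.** Let
$$\mathrm{Err}_q=\sum_{h=1}^H\sum_{x\in\mathcal X}\Big[N_h^*(x)g_h(x)^2+\big(\sqrt{N_h(x)}-\sqrt{N_h^*(x)}\big)^2\Big].$$
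Then $\mathbb E\,\mathrm{Err}_q\le26\iota$, and $\sum_{h,x}N_h(x)g_h(x)^2\le2\,\mathrm{Err}_q$.

The next two inequalities show that the bonus covers the model error, and that the learned bonus is not much larger than the ideal one.

**Lemma A.3.** For $p,p^*,N,N^*\ge0$ and $g\in[0,1]$,
$$p\,\big(g-\psi(p,N)\big)_+\le\frac{Ng^2}{4B},\tag{A.2}$$
$$p^*\psi(p,N)\le16p^*\psi(p^*,N^*)+(\sqrt p-\sqrt{p^*})^2+\frac4B(\sqrt N-\sqrt{N^*})^2.\tag{A.3}$$

Denote the planning error by $\xi_h(x)=G_h(x)-\sum_sP_h(s\mid x)V_{h+1}(x,s)$. Let $\mathcal G_q$ be the history after $M_q$ has been trained and before the anchors of epoch $q$ are drawn.

**Lemma A.4.** For every $h$ and $x$, $\mathbb E[|\xi_h(x)|\mid\mathcal G_q]\le1/Q$.

Let $\bar v_q=\sum_sP_0^*(s)V_1(x_0,s)$. This value is optimistic on average.

**Lemma A.5.** Let $U_1,\dots,U_H:\mathcal X\to[0,1]$ be $\mathcal G_q$-measurable, and let $U_{H+1}=0$. Suppose that for all $h,x$,
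$$U_h(x)\le r_h(x)+3g_h(x)+\sum_sP_h(s\mid x)\max_aU_{h+1}(s,a).\tag{A.4}$$
Then $u_q=\sum_sP_0^*(s)\max_aU_1(s,a)$ satisfies $\mathbb E[u_q-\bar v_q]\le39\iota/B+H/Q$.

Let $\mathbb E_q$ denote expectation over one episode of $\pi_q$ in the true MDP, with all functions of epoch $q$ held fixed. The ideal bonuses have a small sum.

**Lemma A.6.** Let $\Gamma_q=\sum_h\mathbb E_q\,b_h^*(x_{h-1},s_h,a_h)$. Then $\mathbb E\sum_{q=1}^Q\Gamma_q\le3dKH\log(1+Q)$.

**Proof of Theorem 4.3.** Along an episode of $\pi_q$, abbreviate $b_h=b_h(x_{h-1},s_h,a_h)$ and $g_h=g_h(x_h)$. Since $a_h$ maximizes the index, (3.4) and (A.1) give
$$V_h(x_{h-1},s_h)\le r_h^*(x_h)+3g_h+3b_h+|\xi_h(x_h)|+\sum_sP_h^*(s\mid x_h)V_{h+1}(x_h,s).$$
Take $\mathbb E_q$ and sum over $h$. Under any policy, the probability that $s_h=s$ is at most $\omega_h(s)$. Hence
$$\bar v_q-v(\pi_q)\le3\sum_h\mathbb E_q[g_h+b_h]+\sum_{h,s,a}\omega_h(s)|\xi_h(s,a)|.\tag{A.5}$$
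By Lemmas A.1 and A.4, the last term has expectation at most $dKH/Q$.

Condition on $x_{h-1}$. For each $s$, let $a$ be the action that $\pi_q$ takes at $(x_{h-1},s)$, and put
$$p=P_{h-1}(s\mid x_{h-1}),\quad p^*=P_{h-1}^*(s\mid x_{h-1}),\quad N=N_h(s,a),\quad N^*=N_h^*(s,a).$$
Apply (A.2) to $(p^*,N^*,g_h(s,a))$, and apply (A.3). Sum over $s$, and enlarge the error terms involving counts by summing over all actions. Averaging over $x_{h-1}$ and summing over $h$ gives
$$\sum_h\mathbb E_qg_h\le\Gamma_q+\frac{\mathrm{Err}_q}{4B},\qquad
\sum_h\mathbb E_qb_h\le16\Gamma_q+2\sum_h\mathbb E_qg_{h-1}^2+\frac{4\,\mathrm{Err}_q}{B}.$$
Since $g_0=0$ and $g_h^2\le g_h$, the first term on the right of (A.5) is at most $57\Gamma_q+15\,\mathrm{Err}_q/B$.

In each epoch, take any functions $U_h$ as in Lemma A.5. Lemmas A.2, A.5 and A.6, together with $Q\le T$, give
$$\sum_{q=1}^Q\mathbb E[u_q-v(\pi_q)]\le171\,dKH\log(1+Q)+2dKH+\frac{429\,Q\iota}{B}\le174\Lambda+\frac{429\,Q\iota}{B}.\tag{A.6}$$

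By (A.1) and Assumption 4.1, we may take $U_h=U_h^*$, for which $u_q=v^*$. Multiplying (A.6) by $B$ yields
$$R_T\le174B\Lambda+429Q\iota\le603\sqrt{\Lambda\iota T}+174\Lambda+429\iota.$$
Also $R_T\le T$. We have $\min\{T,z\}\le\sqrt{Tz}$ for $z\ge0$, and $\Lambda,\iota\ge\log2$. Therefore $R_T\le C\sqrt{\Lambda\iota T}$. The computational claim was shown in Section 3. ∎

**Proof of Theorem 4.6.** In epoch $q$, define $U_{H+1}=0$ and
$$U_h(x)=\min\Big\{1,\ \sqrt2\,g_h(x)+\sum_sP_h(s\mid x)\max_aU_{h+1}(s,a)\Big\}.$$
These functions satisfy (A.4).

Fix a policy $\pi$ and a function $F$ of the trajectory with values in $[0,1]$. For a partial trajectory ending at $x_h$, let $W_h$ and $W_h^*$ be the expected values of $F$ when $\pi$ continues it in $M_q$ and in $M^*$. We have $W_H=W_H^*$. For $h<H$, with $a$ drawn from $\pi$,
$$W_h-W_h^*=\sum_sP_h(s\mid x_h)\,\mathbb E_a[W_{h+1}-W_{h+1}^*]+\sum_s\big(P_h(s\mid x_h)-P_h^*(s\mid x_h)\big)\,\mathbb E_aW_{h+1}^*.$$
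Backward induction and (1.1) give $|W_h-W_h^*|\le U_h(x_h)$. Thus
$$\sup_\pi\mathrm{TV}(\mathbb P^{M_q,\pi},\mathbb P^{M^*,\pi})\le u_q.$$

All rewards are zero, so $v(\pi_q)=0$. Dividing (A.6) by $Q\ge T/B$ bounds the expected distance by
$$174\Lambda B/T+429\iota/B\le603\sqrt{\Lambda\iota/T}+174\Lambda/T.$$
The distance is also at most one, so the last term can be absorbed. ∎

### A.2 Lower bound

**Construction.** Let $w=2^k$ be the largest power of two with $2w+2\le d$. Then $w\ge d/5$ and $k+2\le H/2$.

The agent starts at the root of a binary tree. Action 1 moves left and every other action moves right. At step $k+1$ it reaches one of $w$ *corridor* states. At each step $h\in\{k+1,\dots,H-2\}$ in a corridor, action 1 enters a *room* belonging to that corridor and step. The other actions stay in the corridor. The number of rooms is $J=w(H-k-2)$, and
$$8\le dH/10\le J\le dH.$$

Let $D=\lfloor M_0/J\rfloor$, so that $D\ge\max\{(4K)^4,\sqrt{M_0}\}$. On entering a room, the agent observes a state consisting of the room's name and a fresh uniform label
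$$(\alpha_i,\kappa_i)_{i\in[D]}\in([K]\times\{\pm1\})^D.$$
It plays an action $a$ and moves to one of two states, *win* or *end*. The reward is one at *win* and zero elsewhere. All transitions not specified here lead to *end*.

In the null model the winning probability is always $1/2$. In model $(j,i)\in[J]\times[D]$ it is
$$\tfrac12+\epsilon\kappa_i\mathbf 1\{a=\alpha_i\}$$
in room $j$, and $1/2$ in the other rooms. The class $\mathcal M$ consists of these $JD\le M_0$ models.

At each step, every next-state law is a mixture of at most $2w+2$ fixed distributions. These are point masses and uniform distributions over the labels of a room. Take them as the coordinates of $\mu_h$, and take the mixture weights as $\phi_h$. Then Assumption 4.1 holds, and only $\phi_h$ varies over the class.

Write $\mathbb P_0$ and $\mathbb P_{j,i}$ for the laws of a run of the algorithm in the null model and in model $(j,i)$. Set
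$$n_0=\Big\lfloor\frac{K\log D}{64\epsilon^2}\Big\rfloor\ge\frac{K\log M_0}{256\epsilon^2}.$$
The next lemma shows that $n_0$ visits do not reveal whether a room is special.

**Lemma A.7.** Fix $t$. Let $A_j$ be the event that episode $t$ enters room $j$, or that more than $n_0$ earlier episodes do. Then
$$\frac1D\sum_{i=1}^D\mathbb P_{j,i}(A_j)\le\mathbb P_0(A_j)+\frac14.$$

**Proof of Theorem 4.7.** Each episode enters at most one room, so $\sum_j\mathbb P_0(A_j)\le1+t/n_0$. With $c=1/20480$, the condition on $t$ implies $t\le n_0J/8$. Lemma A.7 then gives
$$\frac1{JD}\sum_{j,i}\mathbb P_{j,i}(A_j)\le\frac1J+\frac18+\frac14\le\frac12.$$

In every model $v^*=1/2+\epsilon/2$. The optimal policy enters the special room and plays $\alpha_i$ exactly when $\kappa_i=1$. An episode that enters the special room has expected reward at most $v^*$, because the label is drawn after the decision to enter. Any other episode has expected reward at most $1/2$. The expected regret of episode $t$ is therefore at least $\epsilon/4$.

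For the second claim, take $\epsilon=\min\{1/4,\sqrt{c\,dKH\log(M_0)/T}\}$ and sum over $t\le T$. ∎

## Appendix B. Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

For $h=1$ the sum is one. For $h\ge2$, choose $x(s)$ attaining the maximum that defines $\omega_h(s)$. The matrix with entries $A_{s,s'}=P_{h-1}^*(s'\mid x(s))$ is stochastic and has rank at most $d$. It has at most $d$ nonzero eigenvalues, each of modulus at most one. Hence $\sum_s\omega_h(s)=\operatorname{tr}A\le d$. ∎

### B.2 Proof of Lemma A.2

Fix $M\in\mathcal M$ and define $g_h$ from $M$. For $i\le n$ and $h\le H$, put
$$\eta_{ih}=\mathrm{Hel}\big(P_h(\cdot\mid x_h^i),P_h^*(\cdot\mid x_h^i)\big),\qquad\Delta_{ih}=r_h(x_h^i)-r_h^*(x_h^i),\qquad\zeta_{ih}=\hat r_h^i-r_h^*(x_h^i).$$
Consider the three sums
$$\begin{aligned}
Z_1(M)&=\sum_{i,h}\Big[\tfrac12\log\frac{P_h(s_{h+1}^i\mid x_h^i)}{P_h^*(s_{h+1}^i\mid x_h^i)}+\eta_{ih}^2\Big],\\
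Z_2(M)&=\sum_{i,h}\big[2\Delta_{ih}\zeta_{ih}-\tfrac12\Delta_{ih}^2\big],\\
Z_3(M)&=\sum_{i,h}\Big[\tfrac12\mathbb E\big[g_h(x_h^i)^2\mid\mathcal F_{h-1}^i\big]-g_h(x_h^i)^2\Big].
\end{aligned}$$
Each satisfies $\mathbb Ee^{Z_j(M)}\le1$, by successive conditioning:

- For $Z_1$, use $\sum_s\sqrt{p(s)p^*(s)}=1-\mathrm{Hel}^2(p,p^*)\le e^{-\mathrm{Hel}^2(p,p^*)}$.
- For $Z_2$, use Hoeffding's lemma.
- For $Z_3$, use $\mathbb Ee^{-Y}\le1-\frac12\mathbb EY\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$.

By Jensen's inequality,
$$\mathbb EZ_j(M_q)\le\log\mathbb E\sum_{M\in\mathcal M}e^{Z_j(M)}\le\log|\mathcal M|.$$

From now on, all quantities are evaluated at $M=M_q$. Expanding (3.1) gives
$$\sum_{i,h}\big(2\eta_{ih}^2+\tfrac12\Delta_{ih}^2\big)=\mathcal L_q(M_q)-\mathcal L_q(M^*)+2Z_1+Z_2.$$
By Assumption 4.2, it follows that
$$\mathbb E\sum_{i,h}g_h(x_h^i)^2\le2\mathcal E+6\log|\mathcal M|\le6\iota.\tag{B.1}$$

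For every fixed model, the conditional expectations in $Z_3$ add up to $\sum_{h,x}N_h^*(x)g_h(x)^2$, by the definition of $N_h^*$. The bound on $\mathbb EZ_3(M_q)$ and (B.1) therefore give
$$\mathbb E\sum_{h,x}N_h^*(x)g_h(x)^2\le14\iota.$$

For nonnegative numbers, the triangle inequality in $\ell_2$ gives
$$\Big(\sqrt{\textstyle\sum_ip_i}-\sqrt{\textstyle\sum_ip_i^*}\Big)^2\le\sum_i\big(\sqrt{p_i}-\sqrt{p_i^*}\big)^2.$$
Apply this to the terms of (3.2). Summing over $a$ removes the indicators, and summing over $s$ gives
$$\sum_x\big(\sqrt{N_h(x)}-\sqrt{N_h^*(x)}\big)^2\le2\sum_{i\le n}g_{h-1}(x_{h-1}^i)^2.$$
By (B.1), the sum over $h$ has expectation at most $12\iota$. Thus $\mathbb E\,\mathrm{Err}_q\le26\iota$.

The last claim follows from $N\le2N^*+2(\sqrt N-\sqrt{N^*})^2$ and $g_h\le1$. ∎

### B.3 Proof of Lemma A.3

If $\psi(p,N)=1$, the left side of (A.2) is zero. Otherwise $N>0$, and (A.2) follows from $pg\le Bp^2/N+Ng^2/(4B)$.

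The left side of (A.3) is at most $p^*$, which settles the case $\psi(p^*,N^*)=1$. Assume now that $Bp^*<N^*$. There are three cases.

- If $p\ge4p^*$, then $p^*\le(\sqrt p-\sqrt{p^*})^2$.
- If $N\le N^*/4$, then $p^*<N^*/B\le\frac4B(\sqrt N-\sqrt{N^*})^2$.
- Otherwise, $\psi(p,N)\le Bp/N\le16Bp^*/N^*=16\psi(p^*,N^*)$. ∎

### B.4 Proof of Lemma A.4

The error is zero if $h=H$ or $q=1$. Otherwise, condition on $\mathcal G_q$ and on the anchors used for $G_{h+1},\dots,G_{H-1}$. This fixes $V_{h+1}$.

If $V_{h+1}(x,s)<1$, then $b_{h+1}(x,s,a)<1$ for every $a$. Hence
$$BP_h(s\mid x)<N_{h+1}(s,a)\le n\rho_h(s).$$
So every state with $V_{h+1}(x,s)<1$ lies in the support of $\rho_h$ and has importance weight at most $n/B\le Q$.

The summands in (3.5) are therefore independent, lie in $[0,Q]$, and have mean
$$1-\sum_sP_h(s\mid x)V_{h+1}(x,s)\le1.$$
Their average has variance at most $Q/m=Q^{-2}$. Taking the positive part in (3.5) cannot increase the error, since the target is nonnegative. ∎

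### B.5 Proof of Lemma A.5

Let $\delta_h(x,s)=(\max_aU_h(s,a)-V_h(x,s))_+$. Let $a$ be the smallest maximizer of $U_h(s,\cdot)$, and put $x'=(s,a)$. We claim that
$$\delta_h(x,s)\le3\big(g_h(x')-b_h(x,s,a)\big)_++|\xi_h(x')|+\sum_{s'}P_h(s'\mid x')\,\delta_{h+1}(x',s').\tag{B.2}$$
If $I_h(x,s,a)=1$, the left side is zero because $U_h\le1$. Otherwise the index is not clipped, and (B.2) follows by subtracting (3.4) from (A.4).

Average (B.2) over $s\sim P_{h-1}(\cdot\mid x)$. By (A.2), for every $x$ the first term contributes at most
$$\frac3{4B}\sum_{z\in\mathcal X}N_h(z)g_h(z)^2.$$

Now unroll (B.2) along the Markov chain that follows the fitted transitions and plays greedily for $U$. By Lemma A.2, the first terms total at most $3\,\mathrm{Err}_q/(2B)$, whose expectation is at most $39\iota/B$. The law of the chain is $\mathcal G_q$-measurable, so Lemma A.4 bounds the expected total of the terms $|\xi_h|$ by $H/Q$. Finally, $u_q-\bar v_q\le\sum_sP_0^*(s)\delta_1(x_0,s)$. ∎

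### B.6 Proof of Lemma A.6

Fix $(h,s,a)$ with $\omega=\omega_h(s)>0$. For each episode $t$, let
$$p_t=P_{h-1}^*(s\mid x_{h-1}^t)\,\mathbf 1\{\pi_h^t(x_{h-1}^t,s)=a\}\in[0,\omega].$$
This is the probability that $x_h^t=(s,a)$ given $\mathcal F_{h-1}^t$. Put
$$z_q=\frac1{B\omega}\sum_{t\text{ in epoch }q}p_t\in[0,1],\qquad\sigma_q=z_1+\dots+z_q.$$

In epoch $q$ we have $N_h^*(s,a)=B\omega\sigma_{q-1}$. Hence $b_h^*(x,s,a)\le1/\max\{1,\sigma_{q-1}\}$ for every $x$. Since $\mathbb E\Gamma_q$ is the expected average total ideal bonus over the $B$ episodes of the epoch, the triple $(h,s,a)$ contributes to $\mathbb E\sum_q\Gamma_q$ at most
$$\omega\,\mathbb E\sum_q\frac{z_q}{\max\{1,\sigma_{q-1}\}}\le3\omega\,\mathbb E\sum_q\frac{z_q}{1+\sigma_q}\le3\omega\log(1+Q).$$
The first inequality uses $1+\sigma_q\le3\max\{1,\sigma_{q-1}\}$. The second uses $z_q/(1+\sigma_q)\le\log\frac{1+\sigma_q}{1+\sigma_{q-1}}$. Sum over $(h,s,a)$ and apply Lemma A.1. ∎

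### B.7 Proof of Lemma A.7

Fix $j$. After episode $t$, let the algorithm make $n_0$ more visits to room $j$ and stop. This does not affect $A_j$.

Let $\tau=\sqrt D/K>1$ and $\ell_{i,0}=1$. At visit $\nu\le n_0$ to room $j$, let $(\alpha_i,\kappa_i)_i$ be the label and $a$ the action. Let $y=1$ if the next state is *win*, and $y=-1$ otherwise. Define
$$\ell_{i,\nu}=\ell_{i,\nu-1}\big(1+2\epsilon y\kappa_i\mathbf 1\{a=\alpha_i\}\mathbf 1\{\ell_{i,\nu-1}<\tau\}\big).$$
These are $\mathbb P_0$-martingales bounded by $2\tau$.

The measure $\widetilde{\mathbb P}_i=\ell_{i,n_0}\mathbb P_0$ describes model $(j,i)$ with its perturbation switched off after $n_0$ visits, or once $\ell_i$ reaches $\tau$. Over the first $t$ episodes, it agrees with $\mathbb P_{j,i}$ on runs in $A_j^c$ during which $\ell_i$ stays below $\tau$. Therefore
$$\mathbb P_{j,i}(A_j)\le\widetilde{\mathbb P}_i(A_j)+\widetilde{\mathbb P}_i(\ell_{i,n_0}\ge\tau).\tag{B.3}$$

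*Step 1: second moments.* Let $\Psi_\nu=\sum_i\ell_{i,\nu}^2$. Condition on the history just before the label of visit $\nu+1$ is drawn. For that label, put $Y_a=\sum_i\ell_{i,\nu}^2\mathbf 1\{\alpha_i=a\}$.

Under $\mathbb P_0$, the expected increase of $\Psi$ is at most $4\epsilon^2\,\mathbb E\max_aY_a$, however the action is chosen. Each $Y_a$ has mean $\Psi_\nu/K$, and
$$\sum_a\operatorname{Var}Y_a\le\sum_i\ell_{i,\nu}^4\le4\tau^2\Psi_\nu.$$
Consequently
$$\mathbb E\max_aY_a\le\frac{\Psi_\nu}K+2\tau\sqrt{\Psi_\nu}\le\frac{2(\Psi_\nu+D)}K.$$
Thus $\mathbb E_0[\Psi_{\nu+1}+D]\le(1+8\epsilon^2/K)\,\mathbb E_0[\Psi_\nu+D]$. Since $\Psi_0=D$, the choice of $n_0$ gives $\mathbb E_0\Psi_\nu\le2D^{9/8}$ for all $\nu\le n_0$.

*Step 2: the threshold is rarely reached.* We have $K\le D^{1/4}/4$ and $D\ge4096$. Hence
$$\frac1D\sum_i\widetilde{\mathbb P}_i(\ell_{i,n_0}\ge\tau)\le\frac{\mathbb E_0\Psi_{n_0}}{D\tau}\le2KD^{-3/8}\le0.18.$$

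*Step 3: the mixture is close to the null.* Let $\bar\ell_\nu=D^{-1}\sum_i\ell_{i,\nu}$. Whatever action is chosen at visit $\nu+1$,
$$(\bar\ell_{\nu+1}-\bar\ell_\nu)^2\le\frac{4\epsilon^2}{D^2}\sum_{a\in[K]}\Big(\sum_{i:\ \ell_{i,\nu}<\tau}\ell_{i,\nu}\kappa_i\mathbf 1\{\alpha_i=a\}\Big)^2.$$
The signs $\kappa_i$ are independent and centered, so the right side has conditional expectation at most $4\epsilon^2\Psi_\nu/D^2$. Martingale increments are orthogonal, and therefore
$$\mathbb E_0(\bar\ell_{n_0}-1)^2\le8\epsilon^2n_0D^{-7/8}\le\frac{\log D}{32D^{5/8}}\le0.0025.$$
It follows that $D^{-1}\sum_i\widetilde{\mathbb P}_i(A_j)\le\mathbb P_0(A_j)+0.05$. Averaging (B.3) over $i$ and using Step 2 completes the proof. ∎
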